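# Relative Error Is Cheaper: Agnostic Learning of Trees and Constant-Depth Formulas to High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-degree algorithm tolerates adversarial labels, but its degree grows like $\log(1/\epsilon)$, so its running time is only quasipolynomial in $1/\epsilon$. Chen and Moitra obtained a polynomial dependence on $1/\epsilon$ for $k$-leaf decision trees with stochastic noise under the uniform distribution, at the cost of a factor $k^{O(k^3)}$. We show that a polynomial dependence is possible with *adversarial* noise, and well beyond trees.

For every product distribution, we learn with error $(1+\alpha)\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(1/\epsilon)$ times a quasipolynomial in the remaining parameters. The result covers decision trees, constant-depth formulas that read each variable polylogarithmically often, and constant-depth deterministic decomposable circuits. Its source is an approximation theorem: outside a set of measure $\epsilon$, these functions are approximated pointwise by polynomials whose degree is *sublinear* in $\log(1/\epsilon)$.

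For $k$-leaf trees under the uniform distribution we reduce the time to $n^{O(\log(k/\alpha))}\mathrm{poly}(1/\epsilon)$, and this exponent is optimal for statistical query algorithms. We also learn $k$-term DNF in time $n^{O(\log k)}\mathrm{poly}(1/\epsilon)$, even from satisfying assignments alone. In the same model we learn every depth-$d$ circuit with $k$ gates in time $2^{O(k)}n^{(\log k)^{O(d^2)}}\mathrm{poly}(1/\epsilon)$.

## 1 Introduction

### 1.1 Background

We study the following problem. A learner receives independent examples $(x,y)$, generated as follows.

1. The point $x\in\{0,1\}^n$ is drawn from a product distribution.
2. The label $y\in\{\pm1\}$ is drawn from an arbitrary distribution that depends on $x$.

The learner must output a classifier whose error is comparable to $\mathrm{opt}$, the smallest error in a given class of functions.

For decision trees and constant-depth circuits, the standard tool is the low-degree algorithm of Linial, Mansour and Nisan [LMN93]. Kalai, Klivans, Mansour and Servedio [KKMS08] showed that its $L_1$ version achieves error $\mathrm{opt}+\epsilon$. Blais, O'Donnell and Wimmer [BOW10] extended this to all product distributions. Under the uniform distribution the running time is $n^{O(\log(k/\epsilon))}$ for $k$-leaf trees. For circuits of size $k$ and depth $d$ it is $n^{O(\log k)^{d-1}\log(1/\epsilon)}$, by Tal's bounds [Tal17]. Later work has reduced the sample complexity [HKY18], made the hypothesis a tree [BLT21], and reached correlated distributions [FYYZ26]. In all of these results $1/\epsilon$ remains in the exponent. The same holds for Verbeurgt's $n^{O(\log(k/\epsilon))}$ algorithm for noiseless $k$-term DNF [Ver90]. Membership queries allow much faster algorithms [GKK08, DNF27], but we consider only random examples.

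Occam algorithms for trees [Riv87, EH89] run in time $n^{O(\log k)}\mathrm{poly}(1/\epsilon)$, but they rely on fitting the labels. Chen and Moitra [CM19] set out to combine the advantages of the two approaches. Using mixtures of subcubes, they succeeded for trees with stochastic transitions under the uniform distribution. Their method does not address adversarial noise or circuits, and it carries a factor $k^{O(k^3)}$.

With adversarial noise, error $\mathrm{opt}+\epsilon$ requires $n^{\Omega(\log(1/\epsilon))}$ statistical queries even for conjunctions [Fel12]. In the hard instances, however, $\mathrm{opt}$ is almost $1/2$. They say nothing about the case where $\mathrm{opt}$ is tiny, which is when high accuracy matters most. We therefore ask for error $(1+\alpha)\mathrm{opt}+\epsilon$. For halfspaces, guarantees of this kind are obtained by localizing near the decision boundary [ABL17, Dan15]. For trees and circuits, running the low-degree algorithm at accuracy $\alpha\cdot\mathrm{opt}+\epsilon$ still leaves the logarithm of that quantity in the exponent.

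### 1.2 Our Results and Techniques

Our main result is that only the relative error $\alpha$ needs to be paid for superpolynomially.

We state it for *$(d,r,s)$-formulas*, defined in Section 2.1. These have $d$ alternating layers of sums and products. Their inner gates are Boolean, their sums have fan-in and weight at most $s$, and each variable has formal degree at most $r$. For a real-valued $g$, put
$$L(g)=\tfrac12\,\mathbb E\big[(1-y\,g(x))_+\big].$$
When $g$ is $\pm1$-valued, $L(g)$ is exactly its error.

**Theorem 1.** *Let $\alpha,\epsilon\in(0,1)$. Suppose $x$ is drawn from an arbitrary unknown product distribution on $\{0,1\}^n$, with arbitrary labels. There is an algorithm that with probability $9/10$ outputs a classifier of error at most*
$$(1+\alpha)\min_g L(g)+\epsilon,$$
*where $g$ ranges over $(d,r,s)$-formulas. It runs in time $(2s/\alpha)^{E}\cdot\mathrm{poly}(1/\epsilon)$, where $E=(r\log 2ns)^{O(d2^d)}$. The degree of the polynomial is an absolute constant.*

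For constant $d$ and polylogarithmic $r$, the first factor is quasipolynomial in $n$, $s$ and $1/\alpha$.

The low-degree algorithm uses a polynomial whose *average* error is $\epsilon$. Even for a conjunction, this can force degree $\Omega(\log(1/\epsilon))$. Our starting point is that a relative guarantee needs less.

**Question.** What degree is needed to approximate a formula to within a *constant*, on all but an $\epsilon$ fraction of the inputs?

An approximator of this kind has zero hinge loss on the correctly labelled points and bounded loss on the corrupted ones. Its loss is therefore proportional to $\mathrm{opt}$. We answer the question as follows.

**Lemma (Informal).** *Outside a set of measure $\epsilon$, a $(d,r,s)$-formula is within any fixed constant of a polynomial of degree $(r\log ns)^{O(d)}\cdot(\log 1/\epsilon)^{1-2^{-d}}$.*

Any exponent below one suffices, because $n^{A\,m^{1-\theta}}\le 2^m\cdot 2^{(A\log n)^{1/\theta}}$.

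For depth two under the uniform distribution, a different and adaptive algorithm gives the sharp exponent.

**Theorem 2.** *Let $\alpha,\epsilon\in(0,1)$ and $k\ge1$. Suppose $x$ is uniform, with arbitrary labels. There is an algorithm that with probability $9/10$ outputs a classifier of error at most $(1+\alpha)\min_gL(g)+\epsilon$. Here $g$ ranges over all linear combinations of conjunctions whose coefficients have total absolute value at most $k$. The algorithm runs in time $n^{O(\log(2k/\alpha))}\mathrm{poly}(1/\epsilon)$ and uses $\mathrm{poly}(k/\alpha\epsilon)\log n$ samples.*

The exponent $\log(k/\alpha)$ cannot be improved by statistical query algorithms (Section 4.3).

### 1.3 Applications

**Decision trees.** Theorem 2 learns $k$-leaf trees with adversarial noise, to error $1.01\,\mathrm{opt}+\epsilon$, in time $n^{O(\log k)}\mathrm{poly}(1/\epsilon)$. This is the running time of the noiseless Occam algorithms. The sample complexity is logarithmic in $n$, and nothing is exponential in $k$.

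**Constant-depth formulas.** Theorem 1 gives error $(1+\alpha)\mathrm{opt}+\epsilon$ for AND/OR formulas of depth $d$ that read each variable at most $r$ times. It does the same for depth-$d$ deterministic decomposable circuits (d-DNNFs [DM02]). In these, the inputs of an AND share no variables and the inputs of an OR are mutually exclusive. They may read a variable any number of times.

**Unions and votes.** The top sum need not be Boolean, and its terms may overlap freely. So both theorems learn an OR or a majority vote of $T$ functions from their class, with error $O(T)\cdot\mathrm{opt}+\epsilon$. In particular, noiseless $k$-term DNF is learnable under the uniform distribution in time $n^{O(\log k)}\mathrm{poly}(1/\epsilon)$.

### 1.4 More Results

De, Diakonikolas and Servedio [DDS15] studied learning from uniformly random satisfying assignments, and gave an $n^{O(\log(k/\epsilon))}$ algorithm for $k$-term DNF. Chen and Moitra noted that this result and theirs are incomparable. We remove $\epsilon$ from its exponent.

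**Theorem 3.** *Let $F\neq\emptyset$ be the set of satisfying assignments of a $k$-term DNF. Given uniform samples from $F$, one can find with probability $9/10$ a DNF $H$ with $|H\triangle F|\le\epsilon|F|$. The algorithm runs in time $n^{O(\log 2k)}\mathrm{poly}(1/\epsilon)$ and uses $\mathrm{poly}(k/\epsilon)\log n$ samples.*

If we allow a factor that depends only on the size, as [CM19] do, we can treat all constant-depth circuits.

**Theorem 4.** *Let $F\ne\emptyset$ be the set of satisfying assignments of a depth-$d$ circuit with $k$ AND/OR gates of unbounded fan-in and fan-out. Given uniform samples from $F$, one can find with probability $9/10$ a decision tree $H$ with $|H\triangle F|\le\epsilon|F|$. The algorithm runs in time $2^{O(k)}\,n^{(\log 2k)^{O(d^2)}}\mathrm{poly}(1/\epsilon)$.*

In both theorems the uniform distributions on $H$ and $F$ are $\epsilon$-close in total variation. Some superpolynomial factor in $k$ is to be expected in Theorem 4, since CNF is cryptographically hard in this model [DDS15].

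We fall short of one natural goal. We do not know whether *unrestricted* constant-depth circuits can be learned from labelled examples in quasipolynomial time times $\mathrm{poly}(1/\epsilon)$. Section 3.2 explains why our approximation theorem cannot settle this.

### 1.5 Organization

- Section 2 gives definitions and an overview of the proofs.
- Section 3 proves the approximation theorem and Theorem 1.
- Section 4 proves Theorem 2 and shows that its exponent is optimal.
- Section 5 proves Theorems 3 and 4.

## 2 Preliminaries

### 2.1 Notation and Definitions

Logarithms are in base two, and $n\ge2$. We identify a conjunction of literals with its subcube and with its $\{0,1\}$-valued indicator. A *polynomial of degree $D$ and weight $W$* is a linear combination of conjunctions of at most $D$ literals whose coefficients have total absolute value at most $W$. The *hull* of a set of points is the smallest subcube that contains them.

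**Definition 2.1.** Fix positive integers $r$ and $s$. A *sum of height $0$* is a literal. For $h\ge1$:

- A *product of height $h$* is a product of sums of height $h-1$, each of which takes only the values $0$ and $1$. The empty product is $1$.
- A *sum of height $h$* is an expression $\sum_j w_jP_j$ with at most $s$ terms, where the $P_j$ are products of height $h$ and $\sum_j|w_j|\le s$.

The *degree in $x_i$* is $1$ for a literal on $x_i$ and $0$ for any other literal. Degrees add at products, and a sum takes the maximum. A *$(d,r,s)$-formula* is a sum of height $d\ge 1$ whose degree in every variable is at most $r$.

A $\{0,1\}$-valued sum can be regarded as a product with one factor, so heights can always be padded.

**Observation 2.2.** *With outputs written as $\pm1$, the following hold.*

1. *A $k$-leaf decision tree is a $(1,1,k)$-formula.*
2. *A read-$r$ AND/OR formula of depth $d$ is a $(d,r,3)$-formula.*
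3. *A d-DNNF of depth $d$ and OR fan-in at most $s$ is a $(d,1,2s+1)$-formula.*
4. *Let $f$ be the OR of $T$ $\pm1$-valued $(d,r,s)$-formulas, or their majority with $T$ odd. Then some $(d,r,T(s+1))$-formula $g$ has $L(g)\le T\cdot\Pr[f(x)\neq y]$.*

*Proof.* For (1), sum over the leaves. For (2), every gate has the form $P$ or $1-P$ for a product $P$. For (3), an OR of exclusive inputs is their sum. For (4), take $g=\sum_jf_j+T-1$ for the OR and $g=\sum_j f_j$ for the majority. In both cases $1\le fg\le 2T-1$. ∎

### 2.2 Rounding

We turn real-valued hypotheses into classifiers as in [KKMS08].

**Lemma 2.3.** *Let $H$ be a real-valued function and let $\kappa,\xi>0$. From $O(1/\xi^2)$ fresh examples we can find, with probability $99/100$, a threshold $\theta$ such that $\mathrm{sign}(H-\theta)$ has error at most $\mathbb E[(\kappa-yH(x))_+]/(2\kappa)+\xi$.*

*Proof.* Let $\theta$ be uniform in $[-\kappa,\kappa]$. A mistake on $(x,y)$ requires $y\theta\ge yH(x)$. This has probability at most $(\kappa-yH(x))_+/(2\kappa)$, so some threshold achieves the first term. Thresholds have VC dimension one, so the empirically best threshold loses at most $\xi$. ∎

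### 2.3 Technical Overview for Constant-Depth Formulas

Write $\epsilon\approx2^{-m}$ and consider a product gate. If the expected number of vanishing factors is much larger than $rm$, some factors can be discarded at almost no cost. Otherwise, with probability $1-2^{-m}$, only $O(rm)$ factors vanish. Either way, the gate just tests whether a count in $\{0,\dots,O(rm)\}$ is zero. To within $2^{-a}$, this test is a polynomial of degree about $\sqrt{ma}$ in the count.

Composing these polynomials would multiply their degrees and lose the saving. Instead we expand the polynomial into monomials and observe that each is a combination of products of smaller height. These must be approximated more accurately, with $a$ replaced by about $\sqrt{ma}$. After $d$ steps, $a$ has grown only to about $m^{1-2^{-d}}a^{2^{-d}}$.

Expanding and then re-approximating is a technique from work on worst-case approximate degree by Sherstov [She20] and by Bun, Kothari and Thaler [BKT18]. The exponent $1-2^{-d}$ also appears in [BKT19]. What is new here is that concentration lets $\log(1/\epsilon)$ take the place of the input length. The use of square-root degree savings in learning goes back to Klivans and Servedio [KS04]. For noiseless DNF under the uniform distribution, applying their threshold polynomials after truncating long terms already gives time $n^{O(\log n\log^2k)}\mathrm{poly}(1/\epsilon)$.

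### 2.4 Technical Overview for Trees and DNF

The hull of $O(\log n)$ uniform points of a subcube is usually the subcube itself. As in [DDS15], this finds a subcube of probability $\tau$ in time $\tau^{-O(\log n)}$. That is too slow when $\tau$ is as small as $\epsilon$.

We therefore reweight the examples toward the current mistakes, as in agnostic boosting [KK09, Fel10]. If the current hypothesis is a factor $1+\alpha$ from optimal, a useful subcube has probability $\Omega(\alpha/k)$ after reweighting. Its points are no longer uniform. However, by the entropy argument behind Chang's inequality [IMR14], only $O(\log(k/\alpha\epsilon))$ coordinates are badly biased. Trying all subsets of these coordinates takes polynomial time.

## 3 Learning Constant-Depth Formulas to High Accuracy

Throughout this section, $x$ is drawn from a fixed product distribution.

### 3.1 Few Factors Vanish

We use Finner's inequality [Fin92], in the manner of [GLSS15]. It states that if $Y_1,Y_2,\dots$ are nonnegative functions of independent variables, and each variable affects at most $r$ of them, then
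$$\mathbb E\prod_jY_j\le\prod_j\big(\mathbb E\,Y_j^r\big)^{1/r}.$$

**Lemma 3.1.** *Let $u_1,\dots,u_\ell$ be $\{0,1\}$-valued functions such that each variable affects at most $r$ of them. Let $m\ge1$. There are a set $J\subseteq[\ell]$ and a positive integer $K\le16rm$ such that, with probability at least $1-2^{-m-1}$,*
$$\prod_{j\le\ell}(1-u_j)=\prod_{j\in J}(1-u_j)\qquad\text{and}\qquad\sum_{j\in J}u_j\le K.$$

*Proof.* Put $\lambda_0=r(m+2)$ and $K=\lceil5\lambda_0\rceil$. Let $J$ be the shortest prefix of $[\ell]$ with $\sum_{j\in J}\mathbb Eu_j\ge\lambda_0$. If there is none, let $J=[\ell]$. Write $X=\sum_{j\in J}u_j$ and $\lambda=\mathbb EX$, so that $\lambda\le\lambda_0+1\le2\lambda_0$.

The two products can differ only if $J\neq[\ell]$ and $X=0$. If $J\ne[\ell]$ then $\lambda\ge\lambda_0$. Finner's inequality with $Y_j=1-u_j$ then gives $\Pr[X=0]\le e^{-\lambda/r}\le e^{-m-2}$.

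With $Y_j=e^{u_j/r}$ it gives $\mathbb Ee^{X/r}\le e^{(e-1)\lambda/r}$. Hence
$$\Pr[X>K]\le e^{(2(e-1)-5)\lambda_0/r}\le e^{-m-2}.$$
The two failure probabilities sum to at most $2^{-m-1}$. ∎

### 3.2 Sublinear Degree Suffices

The next fact is the small-error approximation of OR due to Buhrman, Cleve, de Wolf and Zalka [BCWZ99], after symmetrization. For $a\ge K$ it is just interpolation.

**Fact 3.2.** *There is a constant $c_0$ with the following property. For every positive integer $K$ and every $a\ge1$, some univariate polynomial $q$ of degree $t\le\min(K,c_0\sqrt{Ka})$ satisfies $|q(0)-1|\le2^{-a}$ and $|q(i)|\le2^{-a}$ for $i=1,\dots,K$.*

Define
$$\Lambda=(6c_0+1)\sqrt r\,\log(8rns),\qquad D_h(m,a)=(4\Lambda)^h\,m^{1-2^{-h}}a^{2^{-h}}.$$

**Theorem 3.3.** *Let $P$ be a product of height $h$ with degree at most $r$ in each variable, and let $m\ge a\ge1$. There is a polynomial $p$ of degree $D_h(m,a)$ and weight $2^{D_h(m,a)}$ such that*
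$$\Pr\big[\,|p(x)-P(x)|>2^{-a}\,\big]\le2^{-m}.$$

*Proof.* We induct on $h$. A factor that mentions no variable is $0$ or $1$. In the first case $P=0$, and in the second we delete the factor. So we may write $P=\prod_{j\le\ell}(1-u_j)$ with $\ell\le rn$. Each variable affects at most $r$ of the $u_j$.

Take $J$ and $K$ from Lemma 3.1. Take $q$ from Fact 3.2 with error $2^{-a-1}$. Its degree satisfies $t\le c_0\sqrt{16rm(a+1)}\le6c_0\sqrt{rma}$. Put $Q=q\big(\sum_{j\in J}u_j\big)$. Then
$$\Pr\big[\,|Q-P|>2^{-a-1}\,\big]\le2^{-m-1}.\tag{1}$$

Write $q(z)=\sum_{i\le t}\gamma_i\binom zi$. The coefficient $\gamma_i$ is the $i$th forward difference of $q$ at zero. Since $t\le K$ and $|q|\le2$ on $\{0,\dots,K\}$, we have $|\gamma_i|\le2^{i+1}$. The $u_j$ are Boolean, so
$$Q=\sum_{S\subseteq J,\ |S|\le t}\gamma_{|S|}\prod_{j\in S}u_j.\tag{2}$$
Put $b=\Lambda\sqrt{ma}$, and note that
$$\sum_{i\le t}2^{i+1}(rn)^i(s+1)^i\le(8rns)^{t+1}\le2^b.\tag{3}$$

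If $h=1$, the $u_j$ are literals. Then (2) has degree $t\le b$ and weight at most $2^b$. Since $b\le D_1(m,a)$, we may take $p=Q$.

Now let $h\ge2$. Each $u_j$ is a combination of at most $s+1$ products of height $h-1$, with total weight at most $s+1$. Substitute these into (2) and multiply out. Each resulting term multiplies one product from each $u_j$ with $j\in S$. Concatenating their factors gives a single product of height $h-1$. Its degree in any variable is at most the sum of the degrees of these $u_j$, which is at most $r$. By (3), $Q$ is thus a combination of at most $2^b$ such products, with total weight at most $2^b$.

Apply the induction hypothesis to each of these products, with
$$a'=3\Lambda\sqrt{ma}\ge a+1+b,\qquad m'=3\Lambda m\ge m+1+b.$$
This is allowed because $m'\ge a'$. Let $p$ be the corresponding combination of the approximators. Except with probability $2^{b-m'}\le2^{-m-1}$, all of them are accurate. In that case $|p-Q|\le2^{b-a'}\le2^{-a-1}$. Together with (1), this gives the claimed approximation.

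The degree of $p$ and the logarithm of its weight are both at most $b+D_{h-1}(m',a')$. We have
$$D_{h-1}(m',a')=(4\Lambda)^{h-1}\cdot3\Lambda\cdot m^{1-2^{-h}}a^{2^{-h}}.$$
Also $b\le\Lambda\,m^{1-2^{-h}}a^{2^{-h}}$, because $a\le m$. The sum is therefore at most $D_h(m,a)$. ∎

**Remark.** Some restriction like the bound on $r$ is necessary in Theorem 3.3. Under the uniform distribution with $m=n+1$, the exceptional set is empty. But for every $\delta>0$ there are polynomial-size DNFs of approximate degree $\Omega(n^{1-\delta})$ [She22].

### 3.3 Hinge Regression

*Proof of Theorem 1.* Set $\beta=\alpha/2$, $\kappa=1-\beta$, $\xi=\epsilon/4$ and $a=\log(s/\beta)$. Define
$$A=(4\Lambda)^d\log(2n+1),\qquad B=(2A)^{2^d}a,\qquad m=2\big(B+\log(2s^2/\xi)\big).$$
Let $D=D_d(m,a)$ and $W=s2^D$. By the weighted AM–GM inequality,
$$D\log(2n+1)=A\,m^{1-2^{-d}}a^{2^{-d}}\le(m/2)^{1-2^{-d}}B^{2^{-d}}\le m/2+B.\tag{4}$$
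Let $N\le(2n+1)^D$ be the number of conjunctions of at most $D$ literals. By (4), both $N$ and $W$ are at most $2s^34^B/\xi$.

> **Algorithm 1: HingeRegression**
>
> 1. Draw $O(W^2\log(2N)/\xi^2)$ examples.
> 2. By linear programming, find a polynomial $H$ of degree $D$ and weight $W$ that minimizes the empirical mean of $(\kappa-yH(x))_+$.
> 3. Round $H$ using Lemma 2.3.

The running time is polynomial in $2^B$, $s$, $n$ and $1/\epsilon$. Since $2^B=(2s/\alpha)^{(2A)^{2^d}}$, this is the claimed bound.

Fix a $(d,r,s)$-formula $g$, and apply Theorem 3.3 to each of its terms. This gives a polynomial $p$ of degree $D$ and weight $W$ such that $|p-g|\le\beta$, except with probability $s2^{-m}$. Wherever $|p-g|\le\beta$, we have $(\kappa-yp)_+\le(1-yg)_+$. Elsewhere the loss is at most $1+W$. By (4),
$$\mathbb E(\kappa-yp)_+\le2L(g)+2s^22^{D-m}\le2L(g)+\xi.$$

The loss is $1$-Lipschitz, and we minimize it over an $\ell_1$ ball of radius $W$ in $N$ bounded features. By the standard Rademacher bound [BM02], with probability $99/100$ all empirical losses are within $\xi$ of their expectations. Hence $\mathbb E(\kappa-yH)_+\le2L(g)+3\xi$. By Lemma 2.3, the output has error at most
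$$\frac{2L(g)+3\xi}{2\kappa}+\xi\le(1+\alpha)L(g)+4\xi.\qquad∎$$

## 4 Learning Trees in $n^{O(\log k)}$ Time

### 4.1 Listing Heavy Subcubes

From now on, let $t=\lceil7\log(8n)\rceil$.

**Lemma 4.1.** *Let $T$ be a subcube, and let $P$ be a distribution on $T$ with $P(x)\le\Gamma/|T|$ for all $x$. There is a set $J$ of at most $2\log\Gamma$ free coordinates of $T$ with the following property. With probability at least $3/4$, every free coordinate of $T$ outside $J$ is also free in the hull of $t$ independent samples from $P$.*

*Proof.* Let $J$ consist of the free coordinates whose mean under $P$ lies outside $[0.1,0.9]$. Each of them has entropy below $1/2$. By subadditivity, the entropy of $P$ is at most $\log|T|-|J|/2$. It is also at least $\log|T|-\log\Gamma$. So $|J|\le2\log\Gamma$.

Any other free coordinate is constant on the sample with probability at most $2\cdot0.9^t\le1/(4n)$. A union bound finishes the proof. ∎

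We will also use the following consequence of Chebyshev's inequality. If an event has probability at least $\tau$, then among $\lceil8t/\tau\rceil$ samples it occurs at least $t$ times, with probability at least $3/4$. A sample of this size has at most $(9e/\tau)^t=n^{O(\log(2/\tau))}$ subsets of size $t$.

**Lemma 4.2.** *Let $P(x)\le\Gamma2^{-n}$ for all $x$, and let $\tau\in(0,1]$. From $\lceil8t/\tau\rceil$ samples of $P$ we can compute a list of subcubes in time $n^{O(\log(2/\tau))}\Gamma^2$. Any fixed subcube $C$ with $P(C)\ge\tau$ is on the list with probability at least $1/2$.*

*Proof.* For each set of $t$ samples, compute the hull. If it fixes at most $2\log(\Gamma/\tau)$ coordinates, list all the subcubes that contain it. There are at most $(\Gamma/\tau)^2$ of these.

With probability $3/4$, at least $t$ samples lie in $C$. The first $t$ of them are independent draws from $P$ conditioned on $C$. This distribution is bounded by $(\Gamma/\tau)2^{-n}$. Apply Lemma 4.1 to it, with $T=\{0,1\}^n$. With probability $3/4$, the hull of these draws fixes at most $2\log(\Gamma/\tau)$ coordinates. The hull lies in $C$, so $C$ is listed. ∎

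### 4.2 Heavy Subcubes Are Enough

*Proof of Theorem 2.* Set $\beta=\alpha/4$, $\kappa=1-\beta$ and $\xi=\epsilon/6$. Define
$$\omega(z)=\min\{1,(\kappa-z)_+/\beta\},\qquad\phi(z)=\int_z^\infty\omega(u)\,du.$$
Then $\phi'=-\omega$ is $(1/\beta)$-Lipschitz, and
$$(\kappa-\beta/2-z)_+\le\phi(z)\le\omega(z)(\kappa-z).\tag{5}$$
We decrease $\Phi(H)=\mathbb E\,\phi(yH(x))$ by Frank–Wolfe steps [FW56], searching only among heavy subcubes. For the current $H$, write $w=\omega(yH(x))$ and $\rho=\mathbb Ew$.

> **Algorithm 2: HeavyCubes**
>
> Start with $H=0$ and repeat the following steps.
>
> 1. Estimate $\rho$ to within $\xi/k$. If the estimate is at most $2\xi/k$, stop.
> 2. Let $P$ be the distribution of $x$ when each example is kept with probability $w$. Run Lemma 4.2 on $P$, with $\Gamma=k/\xi$ and $\tau=\beta/k$. Do this $O(\log(2k/\alpha\epsilon))$ times and merge the lists.
> 3. For $G=0$, and for $G=\pm kC$ with $C$ listed, estimate $\mathbb E[wy(G-H)]$ to within $\xi$. If every estimate is at most $2\xi$, stop.
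> 4. Choose a $G$ whose estimate exceeds $2\xi$. Replace $H$ by $H+\eta(G-H)$, where $\eta=\beta\xi/(4k^2)$.
>
> After stopping, round $H$ using Lemma 2.3, with $\kappa-\beta/2$ in place of $\kappa$.

All estimates use fresh examples. In Step 2 we have $\rho\ge\xi/k$. Hence $P(x)\le2^{-n}/\rho\le\Gamma2^{-n}$, as Lemma 4.2 requires.

In each round, let $C^*$ maximize $|\mathbb E[wyC]|$ over all subcubes, and let $c^*$ be the maximum. We assume that all estimates are accurate, and that $C^*$ is listed whenever $P(C^*)\ge\tau$. By Hoeffding's inequality, Lemma 4.2 and the bound on the number of rounds below, this holds throughout with probability $99/100$.

*Termination.* The function $H$ is a convex combination of functions bounded by $k$, so $|G-H|\le2k$. Each update has $\mathbb E[wy(G-H)]\ge\xi$. It therefore decreases $\Phi$ by at least
$$\eta\xi-\frac{\eta^2(2k)^2}{2\beta}=\frac{\eta\xi}2.$$
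Since $\Phi\ge0$ and $\Phi(0)\le1$, there are $O(k^2/\beta\xi^2)$ rounds. Each list has size $n^{O(\log(2k/\alpha))}\mathrm{poly}(1/\epsilon)$, and the number of examples needed in Step 3 is logarithmic in this size. The bounds on time and samples follow.

*Correctness.* If we stop in Step 1, then $\rho\le3\xi/k$. By (5), $\Phi(H)\le(k+1)\rho\le6\xi$.

Suppose we stop in Step 3. Then $\mathbb E[wyH]\ge\mathbb E[wyG]-3\xi$ for every $G$ that was tried. We claim that
$$\mathbb E[wyH]\ge kc^*-\beta\rho-3\xi.\tag{6}$$
If $kc^*\le\beta\rho$, this follows from $G=0$. Otherwise $P(C^*)\ge c^*/\rho>\tau$. Then $C^*$ was listed, and (6) follows from $G=\pm kC^*$.

Let $g$ be any combination of conjunctions of weight at most $k$. Then $\mathbb E[wyg]\le kc^*$. Using (5), (6) and $0\le w\le1$,
$$\Phi(H)\le\kappa\rho-\mathbb E[wyH]\le\rho-kc^*+3\xi\le\mathbb E[w(1-yg)]+3\xi\le2L(g)+3\xi.$$

In both cases $\Phi(H)\le2L(g)+6\xi$. By (5) and Lemma 2.3, the output has error at most
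$$\frac{L(g)+3\xi}{1-3\alpha/8}+\xi\le(1+\alpha)L(g)+6\xi.\qquad∎$$

### 4.3 The Exponent Is Optimal

We recall the standard argument [BFJ+94, Fel12]. Let the label be a hidden parity of $j=j_1+j_2\le\sqrt n$ variables, with $j_2\ge1$. Consider the tree that outputs $+1$ unless the first $j_1$ of these variables are zero. If they are all zero, it reads the rest and outputs the parity. This tree has $k=j_1+2^{j_2}$ leaves and error $(1-2^{-j_1})/2$.

Take $\alpha=\epsilon=2^{-j_1-2}$. Then $(1+\alpha)\mathrm{opt}+\epsilon\le1/2-\alpha/2$, so the learner must weakly learn the parity. For large $n$, this needs $n^{\Omega(j)}$ statistical queries or tolerance $n^{-\Omega(j)}$. Here $j=\Omega(\log(k/\alpha))$, while $1/\epsilon$ is only $2^{O(j)}$.

## 5 Learning from Satisfying Assignments

In this section, $\mathcal D$ is the uniform distribution on $F$.

### 5.1 DNF Formulas

*Proof of Theorem 3.* Set $\Gamma=4k/\epsilon$, $\sigma=1/(4\Gamma^3)$ and $\zeta=\epsilon\sigma/16$. We maintain a union of subcubes $H$, initially empty. At the start of each round we estimate $\mathcal D(F\setminus H)$ to within $\epsilon/8$. We stop if the estimate is at most $3\epsilon/8$. Thus $\mathcal D(F\setminus H)\le\epsilon/2$ when we stop, and $\mathcal D(F\setminus H)\ge\epsilon/4$ when we continue.

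*Finding a candidate.* Draw $8tk$ uniform points of $F\setminus H$ by rejection sampling. List the hulls of all subsets of size $t$. We claim that with probability at least $1/4$, some listed $C$ satisfies
$$C\subseteq F\qquad\text{and}\qquad\mathcal D(C\setminus H)\ge\sigma.\tag{7}$$

Some term $T$ has $|T\setminus H|\ge|F\setminus H|/k\ge|F|/\Gamma$. Let $P$ be uniform on $T\setminus H$. Since $|T|\le|F|$, we have $P(x)\le\Gamma/|T|$. Let $J$ be the set given by Lemma 4.1. Fixing the coordinates in $J$ cuts $T$ into at most $\Gamma^2$ slices. Each of the following events fails with probability at most $1/4$, the last two conditionally on the first.

- At least $t$ of the points lie in $T$.
- The hull $C$ of the first $t$ such points frees every free coordinate of $T$ outside $J$.
- The slice containing the first such point has $P$-mass at least $1/(4\Gamma^2)$.

When all three hold, $C$ lies in $T$ and contains that slice. This gives (7). We repeat the listing $O(\log(1/\sigma))$ times, so that it succeeds in every round with high probability.

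*Choosing a candidate.* For each listed $C$, estimate $\mathcal D(C)$ and $\mathcal D(C\setminus H)$ to within $\zeta\sigma/2$. Keep those whose second estimate is at least $3\sigma/4$. A subcube satisfying (7) is kept. Every kept $C$ has $\mathcal D(C)\ge\mathcal D(C\setminus H)\ge\sigma/2$, so $\mathcal D(C)$ is known to within a factor $1\pm\zeta$. Add to $H$ the kept subcube with the largest estimate of
$$\frac{\mathcal D(C)}{|C|}=\frac1{|F|}\cdot\frac{|C\cap F|}{|C|}.$$
Comparing with the subcube from (7), the chosen $C$ has $|C\cap F|\ge(1-2\zeta)|C|$. Hence $|C\setminus F|\le4\zeta|F|$.

Each round covers at least $\sigma/2$ new mass, so there are at most $2/\sigma$ rounds. At the end, $|H\setminus F|\le8\zeta|F|/\sigma=\epsilon|F|/2$ and $|F\setminus H|\le\epsilon|F|/2$. Each list has size $n^{O(\log2k)}\log(1/\sigma)$, which gives the bounds on time and samples. ∎

### 5.2 Finding a Relevant Variable

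For general circuits, we find a relevant variable from low-order moments, condition on it, and recurse. This outline is shared with [MOS04] and [CM19]. The main work is to show that the recursion has few important branches.

For each gate $j$, let $T_j$ be the conjunction stating that no literal wired directly into the gate forces its value. Then the output of the circuit is a function of $T_1(x),\dots,T_k(x)$. Write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$.

We use two known results.

- Braverman [Bra10]: any $(\log M)^{O(d^2)}$-wise independent distribution fools depth-$d$ circuits with $M$ wires to within $1/8$.
- Alon, Goldreich and Mansour [AGM03]: if $|\mathbb E_P\chi_S|\le\xi$ whenever $1\le|S|\le R$, then $P$ is within total variation $n^R\xi$ of an $R$-wise independent distribution.

**Lemma 5.1.** *There is an $R=(\log2k)^{O(d^2)}$ with the following property. Suppose a depth-$d$ circuit with at most $k$ gates, on at most $n$ variables, accepts a fraction $\mu\in(0,1)$ of its inputs. Then some $S$ with $1\le|S|\le R$ satisfies $|\mathbb E\chi_S|\ge(1-\mu)/(4n^R)$, where the expectation is over a uniform satisfying assignment.*

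*Proof.* Let $v=\lceil\log16k\rceil$. Replace each $T_j$ with at least $v$ variables by the constant $0$. Under any $v$-wise independent distribution, this changes the output with probability at most $1/16$. The new circuit has $O(k^2)$ wires. By Braverman's theorem, for a suitable $R\ge v$, every $R$-wise independent distribution fools the original circuit to within $1/4$.

Let $P$ be uniform on the inputs where the circuit takes its less likely value. The circuit distinguishes $P$ from uniform with advantage at least $1/2$. So $P$ is at distance at least $1/4$ from every $R$-wise independent distribution. Hence $|\mathbb E_P\chi_S|\ge1/(4n^R)$ for some $S$ with $1\le|S|\le R$.

If the less likely value is $1$, we are done. Otherwise the claim follows from $\mu\,\mathbb E\chi_S+(1-\mu)\,\mathbb E_P\chi_S=0$. ∎

### 5.3 Few Leaves Matter

*Proof of Theorem 4.* Set
$$\ell=3\lceil2k+\log(4/\epsilon)\rceil,\qquad\tau=\epsilon2^{-k-\ell}/8,\qquad\xi=\epsilon/(16n^R).$$

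> **Algorithm 3: Grow**$(C)$, first called on $C=\{0,1\}^n$
>
> 1. Estimate $\mathcal D(C)$ to within $\tau/2$. If the estimate is below $\tau$, return a leaf labelled $0$.
> 2. For each nonempty set $S$ of at most $R$ free coordinates of $C$, estimate $\mathbb E_{\mathcal D}[\chi_S\mid C]$ to within $\xi/4$.
> 3. If every estimate is below $\xi/2$ in absolute value, return a leaf labelled $1$.
> 4. Otherwise choose an $S$ whose estimate is at least $\xi/2$ in absolute value. Query any variable in $S$, and recurse on both halves of $C$.

Only nodes of mass at least $\tau/2$ pass Step 1. There are at most $2(n+1)/\tau$ of them. So the running time is $2^{O(k)}n^{O(R)}\mathrm{poly}(1/\epsilon)$, and we may assume that all estimates are accurate. Let $H$ be the union of the leaves labelled $1$.

*False positives.* At a leaf $C$ labelled $1$, every tested coefficient is below $\xi$. Apply Lemma 5.1 to the circuit restricted to $C$. It shows that $|C\setminus F|\le\epsilon|C|/4$, so $|C\setminus F|\le\epsilon|C\cap F|/3$. The leaves are disjoint, so $|H\setminus F|\le\epsilon|F|/3$.

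*False negatives.* A variable queried at $C$ belongs to a set with a nonzero coefficient, so the restricted circuit depends on it. It therefore occurs in some $T_j$ that is not identically zero on $C$. One of its two values makes that $T_j$ identically zero. Call this value a *kill*. Any root-to-leaf path contains at most $k$ kills.

For $I\subseteq[k]$, let $F_I$ be the set of $x$ such that $T_j(x)=1$ exactly for $j\in I$. Let $C_I$ be the subcube $\bigcap_{j\in I}T_j$. The set $F$ is a disjoint union of some of the nonempty $F_I$.

Each nonempty $F_I$ has $|F_I|\ge2^{-k}|C_I|$. To see this, take a point of $F_I$. For each $j\notin I$, choose a literal of $T_j$ that the point violates. Every point of $C_I$ that agrees with it on these at most $k$ variables lies in $F_I$.

Now walk down the tree with a uniform point of $C_I$. Each query to a free coordinate of $C_I$ is a fair coin flip, one side of which is a kill. So the probability of making at least $\ell$ flips is at most
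$$\Pr[\mathrm{Bin}(\ell,1/2)\le k]\le2^k(3/4)^{\ell}\le2^{-k}\epsilon/4.$$
For a uniform point of $F_I$, this probability is therefore at most $\epsilon/4$.

Points of $C_I$ reach at most $2^\ell$ leaves using fewer than $\ell$ flips. Taking the union over $I$, there are at most $2^{k+\ell}$ leaves that together carry all but $\epsilon/4$ of $\mathcal D$. Each leaf labelled $0$ has mass below $2\tau$. Hence
$$\mathcal D(F\setminus H)\le\epsilon/4+2\tau\cdot2^{k+\ell}=\epsilon/2.$$
Together with the bound on false positives, this gives $|H\triangle F|\le\epsilon|F|$. ∎
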